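# Diffusion Models Can Be Sampled Perfectly in Parallel: Square-Root Round Complexity via Stopped Autospeculation

Claude

*Autonomous unpublished manuscript*

## Abstract

Autospeculative decoding (ASD) reproduces a $K$-step diffusion sampler by drafting with a frozen denoiser output and verifying the draft in parallel. Hu, Das, Sadigh and Anari state a bound of $O(K^{2/3}(\beta d\eta)^{1/3})$ parallel rounds when the data covariance has trace at most $\beta d$ and the step sizes are at most $\eta$. Under the same hypotheses, we give a sampler that takes $O(1+\sqrt{K\beta d\eta})$ expected rounds and has **no discretization error**: its output has exactly the law of the continuous denoising process. In particular, for $\beta=1$ it draws a perfect sample from $\mu*\mathcal N(0,\sigma^2I)$ in $O(\sqrt d\log(e+\sigma^{-2}))$ expected rounds, with polynomially many expected denoiser calls. Earlier square-root guarantees are approximate, and their cost grows as the error tends to zero. We also show that the discretized chain on the usual geometric schedule can be simulated exactly in $O(\sqrt K)$ expected rounds and $O(K)$ expected calls, assuming only a second moment. Some restriction on the schedule is needed for this, since we give an instance with $\beta d\eta=O(\log K)$ on which ASD takes $\Omega(K)$ rounds.

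## 1 Introduction

A denoising diffusion probabilistic model (DDPM) produces a sample through a long chain of network evaluations, each of which waits for the previous one (Ho et al., 2020). For general data in $\mathbb R^d$, the standard analysis calls for $\widetilde O(d)$ steps (Benton et al., 2024). When many evaluations can run at once, the relevant cost is the number of sequential rounds.

Hu et al. (2025) proposed autospeculative decoding to reduce this cost. ASD freezes the current denoiser output, drafts many steps with it, and checks them in one round. Its output has the law of the $K$-step Euler chain. Their main theorem bounds the expected number of rounds by
$$O\big(K^{2/3}(\beta d\eta)^{1/3}\big)\qquad\text{when }\operatorname{Tr}\operatorname{Cov}[\mu]\le\beta d\text{ and }\eta_i\le\eta. \tag{1}$$
Anari et al. (2025) later reached $\sqrt d\cdot\mathrm{polylog}$ rounds for boundedly supported data. Chen et al. (2026b) reached $\sqrt d\cdot\mathrm{polylog}$ total calls under a second-moment bound. All three methods leave an error relative to the true denoising process. ASD inherits the bias of the Euler chain, and the other two take a tolerance $\varepsilon>0$ and pay powers of $\log(1/\varepsilon)$.

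We obtain the square-root round count at $\varepsilon=0$. The idea is to treat the frozen-drift draft as a continuous Brownian path and to cut it when its likelihood ratio against the true process leaves a fixed interval. The stopped draft has a bounded likelihood ratio, so ordinary rejection sampling turns it into an exact piece of the true process. The main technical task is to carry this out with finitely many denoiser calls when the data may have heavy tails.

We make three contributions.

**Perfect Sampling in Square-Root Rounds:** Our algorithm, *Stopped Autospeculation* (SAS), samples the continuous process exactly in $O(1+\sqrt{K\beta d\eta})$ expected rounds. There are no hidden logarithms and no assumptions on support or smoothness. SAS has no speculation length to tune, and it automatically speeds up on data of low entropy.

**A Quadratic Speedup for the Euler Chain:** On the geometric schedule with $K\gtrsim dL^2$ steps, where $L$ is the logarithmic range of noise levels, we prove that autospeculation with block verification needs $O(\sqrt d\,L)\le O(\sqrt K)$ expected rounds. The previous bound for this algorithm had exponent $2/3$ (Soen et al., 2026).

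**A Counterexample for General Schedules:** We show that (1) does not hold uniformly over all $\mu$ and all schedules. This is why our first result targets the continuous process and our second restricts the schedule.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. $B_t$ and $W_t$ are standard Brownian motions in $\mathbb R^d$. The symbols $O(\cdot)$, $\lesssim$ and $C$ involve only universal constants. The time grid is $0=t_0<\dots<t_K=T$, with $\eta_i=t_{i+1}-t_i$, and $V=\beta d$ is a known upper bound on $\operatorname{Tr}\operatorname{Cov}[\mu]$.

A *call* is one evaluation of the exact denoiser, which is also the oracle in (1). A *round* is a finite batch of calls chosen before any of them is answered. We assume exact real arithmetic and exact Gaussian and uniform random variables.

## 2 Related Work

Speculative decoding was introduced for language models (Leviathan et al., 2023), and Anari, Gao and Rubinstein (2024) proved a speedup for any-order autoregressive models. Hu et al. (2025) and De Bortoli et al. (2025) brought it to diffusions, and we use their frozen-drift draft. Picard iteration is another route to parallelism (Shih et al., 2023), with guarantees that depend on smoothness of the score.

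The closest work is that of Anari et al. (2025). They observed that accepting whole sequences, rather than single steps, changes the exponent from $2/3$ to $1/2$. For data in a ball of radius $R$, they sample within total variation $\varepsilon$ of $\mu*\mathcal N(0,\sigma^2 I)$ in $\sqrt d\,\mathrm{polylog}(R,d,1/\sigma,1/\varepsilon)$ expected rounds, on a fine grid of their own choosing. Our round count rests on the same observation, and on the telescoping of posterior variance used there and by Benton et al. (2024). Block verification is due to Sun et al. (2025). Soen et al. (2026) implemented it for diffusions and showed that it needs no more rounds than ASD. We contribute only a new analysis of that algorithm.

In the sequential setting, Chen et al. (2026a) obtained polylogarithmic dependence on $1/\varepsilon$. Chen et al. (2026b) reduced the total number of calls to $O(\sqrt d\log^6(d/(\sigma\varepsilon)))$ using adaptive steps. Their sampler makes far fewer calls than SAS and tolerates score error. SAS improves on its error and its round bound. For inexact scores, Xun and Price (2026) prove a lower bound of $\widetilde\Omega(\sqrt d)$ calls, and Kou and Wang (2026) prove one of $\widetilde\Omega(d^{1/3})$ rounds for near-isotropic targets. Neither bound covers the exact oracle.

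Exact simulation of diffusions by rejection on path space goes back to Beskos and Roberts (2005). Chen and Huang (2013) localized the method with exit times. Blanchet, Jin and Liu (2026) obtained finite expected work for general multivariate diffusions. Lam et al. (2026) use the score to implement exact accept-reject steps for Langevin correctors. We borrow the heat-ball walk of Deaconu and Herrmann (2013) and the lazy comparisons of Devroye's series method (1986). Bounding posterior moments by the negative log-density is a device used by Li and Yan (2025).

## 3 Likelihood Ratios in Diffusion Models

After a change of time and scale, the reverse process of a DDPM is stochastic localization (SL) (Eldan, 2013; Montanari, 2023; Hu et al., 2025). We work with SL throughout. Let
$$\nu_{t,y}(dx)\propto e^{\langle x,y\rangle-t|x|^2/2}\mu(dx),$$
and let $m(t,y)$ and $\Sigma(t,y)$ be its mean and covariance. The function $m$ is the denoiser. The SL process and its Euler chain are
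$$d\bar y_t=m(t,\bar y_t)\,dt+dB_t,\qquad y_{i+1}=y_i+\eta_i\,m(t_i,y_i)+\sqrt{\eta_i}\,\xi_{i+1},\tag{2}$$
both started at $0$, with independent standard Gaussians $\xi_i$.

One may realize $\bar y_t=tX+W_t$ with $X\sim\mu$ independent of $W$ (El Alaoui and Montanari, 2022). Given the history $\mathcal F_t$ of $\bar y$, the law of $X$ is then $\nu_{t,\bar y_t}$. Hence $\bar y_T/T\sim\mu*\mathcal N(0,I/T)$, and $m_t=m(t,\bar y_t)$ is a square-integrable martingale.

For a drift $v\in\mathbb R^d$ and $w=y-tv$, define
$$\Phi_v(t,w)=\log\int e^{\langle x-v,w\rangle-t|x-v|^2/2}\mu(dx),$$
$$H(t,y)=-\log\int e^{-|y-tx|^2/(2t)}\mu(dx)=\frac{|w|^2}{2t}-\Phi_v(t,w).\tag{3}$$
The function $H\ge0$ measures how unlikely the state is. The function $\Phi_v$ gives the likelihood ratio of a draft, as we prove in Appendix B.

**Proposition 1 (Stopped Likelihood Ratio).** *Let $a\le b\le T$ be stopping times and let $v$ be $\mathcal F_a$-measurable. Given $\mathcal F_a$, the law of SL up to time $b$ has density $e^{\ell_b}$ with respect to Brownian motion with drift $v$ continued from $(a,y_a)$, where*
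$$\ell_t=\Phi_v(t,y_t-tv)-\Phi_v(a,y_a-av).$$

The ratio depends only on the endpoints, which reflects the exchangeability identified by Hu et al. Similarly, $\bar y_t-(t/T)\bar y_T=W_t-(t/T)W_T$ is a Brownian bridge independent of $\bar y_T$. An exact sample of $\bar y_T$ therefore gives an exact trajectory on any grid without further calls.

## 4 Stopped Autospeculation

To use Proposition 1, we must evaluate $\ell$ from denoiser calls and keep it from overshooting the cutoff between evaluations. Both are possible on short segments.

Fix $v$. A segment from $(t,w)$ to $(t+s,w+b)$, with $t>0$, is **$A$-short** if
$$A\ge\max\{1,\ H(t,w+tv),\ |w|^2/t\},\qquad 0\le s\le \frac t{8A},\qquad |b|\le\frac18\sqrt{t/A}.\tag{4}$$
Lemma 9 shows that $\Phi_v$ changes by at most $1$ on such a segment. It also computes the change to any tolerance in one round.

A Gaussian increment is unbounded, so it need not be short. We instead observe the draft when it exits a *heat ball*. For $h>0$, put
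$$\tau_h=\inf\{s>0:|B_s|^2\ge ds\log(h/s)\}.$$
Then $\tau_h<h$ almost surely, and $|B_s|^2\le dh$ until $\tau_h$. Lemma 7 samples these steps exactly. At time $0$ no segment is short, so Lemma 10 gives a separate sampler for the first step.

> **Algorithm 1: Stopped Autospeculation (SAS)**
>
> **Input:** $V$, times $t_1,\dots,t_K=T$, and a cutoff $\lambda\ge3$.
>
> 1. Call $m(0,0)$ and translate $\mu$ to have mean zero.
> 2. Use Lemma 10 to draw $(a,y)=(\tau,\bar y_\tau)$, and a number $\widehat H$ within $1$ of $H(a,y)$. Set $n=0$.
> 3. While $a<T$, perform one *phase*:
>    - Set $v=m(a,y)$.
>    - Run $\lceil e^{\lambda+2}\rceil$ independent copies of Algorithm 2 in parallel. Repeat until some copy accepts, and take the accepting copy of least index.
>    - Add $\frac{|w_J|^2}{2s_J}-\frac{|w_0|^2}{2s_0}-\hat\ell_J$ to $\widehat H$. Set $(a,y,n)\leftarrow(s_J,\ w_J+s_Jv,\ n+J)$.
> 4. Sample a Brownian bridge from $(0,0)$ to $(T,y)$ at times $t_1,\dots,t_K$. Undo the translation and return it.

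> **Algorithm 2: Draft and Verify**
>
> **Input:** $a,y,v,\widehat H,n$.
>
> 1. *Draft.* Set $(s_0,w_0)=(a,y-av)$. While $s_j<T$, put
> $$A_j=\widehat H+\lambda+3+|w_j|^2/s_j,\qquad h_j=s_j/(64dA_j).$$
> Obtain $(s_{j+1},w_{j+1})$ by adding $(s,B_s)$ to $(s_j,w_j)$, where $B$ is a fresh Brownian motion and $s=\tau_{h_j}\wedge(T-s_j)$.
> 2. *Estimate.* In one round, apply the procedure of Lemma 9 to every segment. Segment $j$ uses parameter $A_{j-1}$ and tolerance $1/((n+j)(n+j+1))$. Let $\hat\ell_j$ be the sum of the first $j$ estimates.
> 3. *Cut.* Let $J$ be the first index with $|\hat\ell_J|\ge\lambda$ or $s_J=T$.
> 4. *Verify.* Draw $U$ uniformly from $(0,1)$. For $k=1,2,\dots$, use one round to estimate the first $J$ increments, each to tolerance $2^{-k}/J$. Call their sum $\tilde\ell$. Accept if $\log U<\tilde\ell-\lambda-2-2^{-k}$, and reject if $\log U>\tilde\ell-\lambda-2+2^{-k}$. Otherwise continue.

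Segments after the cut need not be short. Their estimates are never used.

To simulate the Euler chain itself, we use the following known algorithm (Sun et al., 2025; Soen et al., 2026).

> **Algorithm 3: Autospeculation with Block Verification**
>
> **Input:** the grid and a speculation length $\theta$. Start at $a=0$, and repeat the following phase until $a=K$.
>
> 1. Put $b=\min(K,a+\theta)$ and $v=m(t_a,y_a)$. From $\hat y_a=y_a$, draw $\hat y_{i+1}\sim p_i=\mathcal N(\hat y_i+\eta_iv,\eta_iI)$ for $a\le i<b$.
> 2. In one round, compute all the densities $q_i=\mathcal N(\hat y_i+\eta_im(t_i,\hat y_i),\eta_iI)$.
> 3. Set $\pi_a=1$, $\ \pi_{i+1}=\min\{1,\pi_i\,q_i(\hat y_{i+1})/p_i(\hat y_{i+1})\}$, and $\omega_i=\int(\pi_iq_i-p_i)_+$.
> 4. Independently mark each $i\in[a,b)$ with probability $\omega_i/(\omega_i+1-\pi_i)$, reading $0/0$ as $1$. Mark $b$ with probability $\pi_b$.
> 5. Keep the draft up to the last marked index $j$. If $j<b$, draw $y_{j+1}$ with density proportional to $(\pi_jq_j-p_j)_+$. Set $a\leftarrow\min(j+1,b)$.

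## 5 Theoretical Guarantees

All four theorems are proved in Appendix C. The first says that SAS is a perfect sampler of polynomial cost.

**Theorem 2 (Correctness of Algorithm 1).** *Suppose $\operatorname{Tr}\operatorname{Cov}[\mu]\le\beta d$. Algorithm 1 halts almost surely, and its output has exactly the law of $(\bar y_{t_1},\dots,\bar y_{t_K})$. Its expected total number of calls is at most $e^\lambda\,\mathrm{poly}(d,\lambda,\log(2+T\beta d))$.*

Our main result bounds its number of rounds, which we denote by $R$.

**Theorem 3 (Adaptive Complexity of Algorithm 1).** *Suppose $\operatorname{Tr}\operatorname{Cov}[\mu]\le\beta d$ and $\eta_i\le\eta$ for all $i$. Then*
$$\mathbb E R\lesssim1+\sqrt{T\beta d/\lambda}\le 1+\sqrt{K\beta d\eta/\lambda}.\tag{5}$$
*Let $\mathcal I$ be the mutual information between $X$ and $\bar y_T$. For every $c>0$, with $L_c=\log(e+T/c)$,*
$$\mathbb ER\lesssim L_c+\sqrt{L_c(c\beta d+\mathcal I)/\lambda}.\tag{6}$$
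*In particular,*
$$\mathbb ER\lesssim\big(1+\sqrt{d/\lambda}\big)\log(e+\beta T).\tag{7}$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$, we have $R\lesssim\sqrt d\,\log(e+\beta T/\delta)\log(2/\delta)$.*

**$\sqrt K$ Parallel Speedup:** When $\beta d\eta=O(1)$, the bound (5) is $O(\sqrt K)$, compared with $O(K^{2/3})$ in (1). In general, $\sqrt{K\beta d\eta}$ is smaller than (1) by the factor $(K/\beta d\eta)^{1/6}$. This factor exceeds $1$ exactly when (1) is below the trivial bound $K$.

**Comparison to Prior Works:** The bound (7) contains no support radius, no accuracy parameter and no positive power of $\log d$. The choice $\lambda=3+\log d$ even gains a factor $\sqrt{\log d}$ while keeping the work polynomial. If $\mu$ has Shannon entropy $S$, then (6) with $c=1/V$ gives $O(L_c+\sqrt{L_cS})$ rounds, and the algorithm need not know $S$.

We next turn to the Euler chain.

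**Theorem 4 (Adaptive Complexity of Algorithm 3).** *The output of Algorithm 3 has exactly the law of the Euler chain. Suppose $\operatorname{Tr}\operatorname{Cov}[\mu]\le\beta d$ and $t_1\le1/\beta$, and put $L=1+\log(T/t_1)$. If $\eta_i\le\alpha t_i$ for all $i\ge1$, where $\alpha\le1/(256dL)$, then its expected number of rounds is*
$$O\big(\sqrt d\,L+K/\theta+K\alpha\big).$$
*In particular, suppose $t_1,\dots,t_K$ is geometric and $K\ge512dL^2$. With $\theta=\lceil K/(\sqrt d\,L)\rceil$, the algorithm uses $O(\sqrt d\,L)\le O(\sqrt K)$ rounds and $O(K)$ calls in expectation.*

The range $K\gtrsim dL^2$ is the one in which the bound of Benton et al. (2024) guarantees that the chain is accurate. A second moment and a uniform bound on the step sizes are not enough, as the next result shows.

**Theorem 5 (A Slow Instance).** *For every sufficiently large $K$, there are a distribution $\mu$ in dimension $d=K^2+1$ with $\operatorname{Tr}\operatorname{Cov}[\mu]\le d$, and a uniform step size $\eta$ with $d\eta=1+100\log K$, on which both ASD and Algorithm 3 take $\Omega(K)$ expected rounds for every speculation length.*

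**The Role of the Sampler's Own Law:** On this instance, (1) would give $O(K^{2/3}\log^{1/3}K)$. The proof of (1) telescopes $\mathbb E\,\Sigma_t$ along SL, whereas ASD visits the states of the Euler chain. The two laws can differ enough that the chain follows a rare component of $\mu$ with a very large variance. The exchangeability and correctness theorems of Hu et al. are unaffected. We prove Theorem 4 entirely under the law of the Euler chain.

**Rounds and Total Work:** Algorithm 3 makes at most $\theta$ calls per round. SAS is a theoretical construction. The polynomial in Theorem 2 has high degree, and the drafts are generated sequentially, although without calls. Our round bounds count only denoiser evaluations, and we report no experiments.

## 6 Conclusion and Future Work

Given an exact denoiser and a second-moment bound, the denoising process can be sampled with zero error in a square-root number of rounds. The Euler chain admits the same speedup on the usual schedule. We do not know whether zero error and $\widetilde O(\sqrt d)$ total calls can be achieved together. Nor do we know whether Theorem 4 extends to geometric schedules with $K\ll d$.

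## References

- Anari, N., Baronio, C., Chen, C., Haqi, A., Koehler, F., Li, A., and Vuong, T.-D. (2025). Parallel sampling via autospeculation. arXiv:2511.07869.
- Anari, N., Gao, R., and Rubinstein, A. (2024). Parallel sampling via counting. STOC.
- Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- Beskos, A. and Roberts, G. O. (2005). Exact simulation of diffusions. Ann. Appl. Probab.
- Blanchet, J., Jin, J., and Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
- Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L., and Zhang, M. S. (2026b). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
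- Chen, N. and Huang, Z. (2013). Localization and exact simulation of Brownian motion-driven stochastic differential equations. Math. Oper. Res.
- De Bortoli, V., Galashov, A., Gretton, A., and Doucet, A. (2025). Accelerated diffusion models via speculative sampling. arXiv:2501.05370.
- Deaconu, M. and Herrmann, S. (2013). Hitting time for Bessel processes: walk on moving spheres algorithm. Ann. Appl. Probab.
- Devroye, L. (1986). *Non-Uniform Random Variate Generation.* Springer.
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA.
- Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory.
- Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. NeurIPS.
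- Hu, H., Das, A., Sadigh, D., and Anari, N. (2025). Diffusion models are secretly exchangeable: parallelizing DDPMs via autospeculation. ICML; arXiv:2505.03983.
- Kou, Y. and Wang, Y. (2026). Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
- Lam, K. H., Farghly, T., Williams, C., Yang, J., Teh, Y. W., and Doucet, A. (2026). Metropolis-adjusted diffusion models. arXiv:2605.09654.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. Ann. Statist.
- Leviathan, Y., Kalman, M., and Matias, Y. (2023). Fast inference from transformers via speculative decoding. ICML.
- Li, G. and Yan, Y. (2025). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. ICLR.
- Montanari, A. (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- Shih, A., Belkhale, S., Ermon, S., Sadigh, D., and Anari, N. (2023). Parallel sampling of diffusion models. NeurIPS.
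- Soen, A., Husain, H., De Bortoli, V., and Doucet, A. (2026). Accelerating speculative diffusions via block verification. arXiv:2606.13426.
- Sun, Z., et al. (2025). Block verification accelerates speculative decoding. ICLR.
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## Appendix A: Mathematical Preliminaries

Besides Itô's formula, the Cameron–Martin theorem and Doob's $L^p$ inequality, we use the following standard facts.

**Lemma 6.**

1. *(Ville's inequality.) A nonnegative continuous supermartingale started at $z$ reaches $x$ with probability at most $z/x$. For a continuous local martingale tending to $0$, this probability equals $\min(1,z/x)$.*
2. *(Laurent and Massart, 2000.) $\mathbb P(\chi_n^2\le n-2\sqrt{nx})\le e^{-x}$.*
3. *(Guo et al., 2005.) Let $\mathsf{mmse}(t)=\mathbb E|X-m_t|^2$. Then $\mathcal I=\frac12\int_0^T\mathsf{mmse}(t)\,dt\le\frac d2\log(1+\beta T)$.*

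The next lemma is the exit law behind the walk of Deaconu and Herrmann (2013). We include a proof because we need a version with a time cap.

**Lemma 7 (Heat-Ball Step).** *Fix $h,s>0$. Draw independent $\xi\sim\mathcal N(0,I)$ and $E\sim\mathrm{Exp}(1)$, and put $G=(|\xi|^2+2E)/d$ and $\tau=he^{-G}$. Return $(s,\sqrt s\,\xi)$ if $\tau>s$, and $(\tau,\sqrt{d\tau G}\,\xi/|\xi|)$ otherwise. The result has the law of $(\tau_h\wedge s,B_{\tau_h\wedge s})$. Moreover, $dG\sim\chi^2_{d+2}$ and $\mathbb P(\tau_h\ge e^{-6}h)\ge1/2$.*

*Proof.* Let $\gamma_r$ be the density of $\mathcal N(0,rI)$. The event $\tau_h>s$ says that $1/\gamma_r(B_r)<(2\pi h)^{d/2}$ for all $r\in(0,s]$.

The backward transition density of $B$ from $(s,b)$ to $(r,b')$ is $\gamma_r(b')\gamma_{s-r}(b-b')/\gamma_s(b)$. So, given $B_s$, the process $1/\gamma_r(B_r)$ is a martingale as $r$ decreases. It tends to $0$ by the law of the iterated logarithm. Lemma 6(1) gives
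$$\mathbb P(\tau_h>s\mid B_s=\sqrt s\,\xi)=\big(1-(s/h)^{d/2}e^{|\xi|^2/2}\big)_+=\mathbb P(\tau>s\mid\xi).$$
This identifies the law on the survival event. Since $s$ is arbitrary, it also identifies the law of $\tau_h$. By rotation invariance, the exit direction is uniform and independent of $\tau_h$, just as $\xi/|\xi|$ is uniform and independent of $G$. The last claim follows from $\mathbb EG\le3$ and Markov's inequality. ∎

## Appendix B: Properties of Stochastic Localization

We assume from now on that $\mu$ is centered. Translating $\mu$ by $c$ shifts both processes in (2) by $tc$, and the translated denoiser is available from the original one.

**Proof of Proposition 1.** Given $\mathcal F_a$ and $X=x$, the process continues as Brownian motion with drift $x$. With $w_t=y_t-tv$, its Cameron–Martin density at time $b$, relative to drift $v$, is
$$\exp\big(\langle x-v,w_b-w_a\rangle-(b-a)|x-v|^2/2\big).$$
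Average this over $\nu_{a,y_a}(dx)=\exp\big(\langle x-v,w_a\rangle-a|x-v|^2/2-\Phi_v(a,w_a)\big)\mu(dx)$. ∎

**Lemma 8 (Bounds on $H$).** *For $t>0$,*
$$t\operatorname{Tr}\Sigma(t,y)+t\,|m(t,y)-y/t|^2\le2H(t,y)\le |y|^2/t+tV.\tag{8}$$
*If $0<\tau\le T$ is a stopping time and $H^*=\sup_{\tau\le t\le T}H(t,\bar y_t)$, then*
$$\mathbb P\Big(H^*>H(\tau,\bar y_\tau)+\tfrac d2\log(T/\tau)+x\Big)\le e^{-x}.\tag{9}$$

*Proof.* We have $\int e^{t|x-y/t|^2/2}\nu_{t,y}(dx)=e^{H}$, so Jensen's inequality gives the left side of (8). It also gives $\Phi_0(t,y)\ge-tV/2$, which is the right side.

Next,
$$t^{-d/2}e^{H}e^{\Phi_0}=(2\pi)^{-d/2}\int e^{\langle x,y\rangle-t|x|^2/2}\,dx$$
is a martingale along Brownian motion started at any positive time. By Proposition 1, $t^{-d/2}e^{H(t,\bar y_t)}$ is therefore a martingale after $\tau$, given $\mathcal F_\tau$. Ville's inequality gives (9). ∎

### B.1 Evaluating the Likelihood Ratio

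**Lemma 9 (Short Segments).** *The increment of $\Phi_v$ along an $A$-short segment has absolute value at most $1$. For $\varepsilon\in(0,1]$, a deterministic procedure computes it within $\varepsilon$ using one round of $O(d\varepsilon^{-1/2})$ calls.*

*Proof.* Use the notation of (4). Let $x\sim\nu_{t,w+tv}$ and $u=\sqrt t(x-v)$. Since $|u|^2\le2|u-w/\sqrt t|^2+2A$ and $\mathbb Ee^{|u-w/\sqrt t|^2/2}=e^H\le e^A$, we have $\mathbb Ee^{|u|^2/4}\le e^{3A/2}$. Define
$$F=\frac{\langle u,b\rangle}{\sqrt t}-\frac{s|u|^2}{2t},\qquad F_k=\frac{u_k}{8\sqrt A},\qquad \bar F=\frac1{16}+\frac{|u|^2}{8A}.$$
By (4), both $|F|$ and $|F_k|$ are at most $\bar F$. Since $A\ge1$, Jensen's inequality gives $\mathbb Ee^{2\bar F}\le e^{1/8+3/2}\le e^2$.

The desired increment is $f(1)$, where $f(r)=\log\mathbb Ee^{rF}$. Thus
$$-1\le-\mathbb E\bar F\le f(1)\le\log\mathbb Ee^{\bar F}\le1.$$

For $r\in[0,1]$ and $q\in[0,1/2]$, tilting by $e^{rF+qF_k}$ gives a probability density at most $e^{3\bar F/2+3/2}$. Hence $\bar F$ has a universally bounded third moment under each of these tilts. Third derivatives of a log-moment-generating function are third central moments. So $|f'''|\le C$ on $[0,1]$, and $|\phi'''|\le C$ on $[0,1/2]$, where $\phi(q)=\log\mathbb Ee^{rF+qF_k}$.

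With $m$ and $\Sigma$ evaluated at time $t+rs$ and position $w+rb+(t+rs)v$,
$$f'(r)=\langle m-v,b\rangle-\frac s2|m-v|^2-\frac s2\sum_k\Sigma_{kk}.$$
One call gives the first two terms. Also $\frac s2\Sigma_{kk}=(32As/t)\,\phi''(0)$, with $32As/t\le4$. The value $\phi'(q)$ equals $\frac18\sqrt{t/A}\,(m-v)_k$ at the position shifted by $\frac q8\sqrt{t/A}$ in coordinate $k$, so it costs one call. The quotient $(\phi'(q)-\phi'(0))/q$ is within $Cq$ of $\phi''(0)$.

Taking $q$ to be a small universal multiple of $\varepsilon/d$, we obtain $f'(r)$ within $\varepsilon/2$ from $d+1$ calls. The trapezoid rule with $O(\varepsilon^{-1/2})$ nodes integrates $f'$ within $\varepsilon/2$, because $|f'''|\le C$. All query points are known in advance. ∎

### B.2 Leaving Time Zero

At time $0$ the posterior is $\mu$ itself, which may have heavy tails. On the boundary of a small heat ball, however, the second moment gives an integrable envelope for the likelihood ratio.

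**Lemma 10 (First Step).** *Let $t_*=\min\{T,\ V^{-1}(d+2)^{-d-4}\}$, and let $\tau$ be the exit time of $\bar y$ from the heat ball with parameter $t_*$. We can sample $(\tau,\bar y_\tau)$ exactly, and compute $H(\tau,\bar y_\tau)$ within $1$, using $\mathrm{poly}(d)$ expected calls. The number $R_0$ of rounds satisfies $\mathbb Ee^{R_0/C}\le2$. For each $p\ge1$, the variables $\log(t_*/\tau)$ and $H(\tau,\bar y_\tau)$ have $L^p$ norm at most $C_pd^2$.*

*Proof.* Write an exit point as $(\tau,y)$, with $\tau=t_*e^{-G}$ and $|y|^2=d\tau G$. Under Wiener measure, $dG\sim\chi_{d+2}^2$ and the direction of $y$ is uniform. Under SL, this law is reweighted by $e^{\Phi_0(\tau,y)}$.

The exponent $z=\langle x,y\rangle-\tau|x|^2/2$ is at most both $|x||y|$ and $|y|^2/(2\tau)$. Using $e^z\le1+z_+e^z$ and $\mathbb E|X|\le\sqrt V$, we get
$$e^{\Phi_0(\tau,y)}\le \Psi(G):=1+\sqrt{t_*VdG}\;e^{(d-1)G/2}.$$
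The Wiener density of $G$ is proportional to $g^{d/2}e^{-dg/2}$. Multiplying its law by $\Psi$ therefore gives the measure
$$\mathrm{Law}(\chi^2_{d+2}/d)+c_*\mathrm{Law}(\chi^2_{d+3}),\qquad c_*=\sqrt{2t_*Vd}\;d^{d/2+1}\,\frac{\Gamma((d+3)/2)}{\Gamma((d+2)/2)}.$$
Since $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$, we have $c_*^2\le t_*Vd^{d+3}(d+2)\le1$.

Propose $G$ from the normalized mixture, with a uniform direction, and accept with probability $e^{\Phi_0}/\Psi(G)$. This rejection sampler is exact and succeeds with probability $1/(1+c_*)\ge1/2$. The SL law of $G$ is at most twice the proposal law, and $H(\tau,y)\le(dG+1)/2$ by (8). This proves the moment bounds.

It remains to decide acceptance. Since $\tau V\le1$, we have $-\varepsilon/2\le\Phi_0(\varepsilon\tau,0)\le0$. Join $(\varepsilon\tau,0)$ to $(\tau,0)$, and then to $(\tau,y)$, by straight lines. By (8), this path splits into $n=O(A\log(2/\varepsilon))$ segments that are $A$-short for $v=0$ and $A=1+dG$. Lemma 9, with tolerance $\varepsilon/(2n)$, computes $\Phi_0(\tau,y)$ within $\varepsilon$ in one round of $O(dn^{3/2}\varepsilon^{-1/2})$ calls.

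Use $\varepsilon=2^{-k}$ in round $k$, until the comparison with a uniform variable is settled. The comparison is still open after round $k$ with probability $O(2^{-k})$, while that round costs $O(d(Ak)^{3/2}2^{k/2})$ calls. The expected cost is thus $\mathrm{poly}(d)$. The attempts are independent and identically distributed, each has a duration with an exponential tail, and each succeeds with probability at least $1/2$. So $R_0$ has an exponential tail. Finally, (3) turns an estimate of $\Phi_0$ into an estimate of $H$. ∎

## Appendix C: Theoretical Guarantees for Autospeculation

### C.1 Correctness of Algorithm 2

For a draft, write $\ell_j=\Phi_v(s_j,w_j)-\Phi_v(s_0,w_0)$. We call $(s_j,w_j)_{j\le J}$ its *skeleton*.

**Lemma 11.** *Suppose $|\widehat H-H(a,y)|\le2$ at the start of a phase. Conditionally on the past, the following hold.*

1. *The first $J$ segments of each draft are short, $|\hat\ell_J-\ell_J|\le1$, and $|\ell_J|\le\lambda+2$.*
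2. *The accepted skeleton has the law obtained by applying the same heat-ball and cutting rules to $\bar y_t-tv$, where $\bar y$ is SL continued from $(a,y)$.*
3. *The number $R'$ of rounds in the phase satisfies $\mathbb Ee^{R'/C}\le2$.*

*Proof.* Realize a draft by observing one Brownian path $w$ at successive stopping times. This path is bounded on $[a,T]$, so the $h_j$ are bounded away from zero. By Lemma 7, the draft reaches $T$ in finitely many steps almost surely.

(1) Suppose the first $j$ segments are short. The tolerances sum to at most $1$, so $|\hat\ell_j-\ell_j|\le1$. If $j<J$, then $|\ell_j|\le\lambda+1$. By (3),
$$H(s_j,w_j+s_jv)=H(a,y)-\frac{|w_0|^2}{2a}+\frac{|w_j|^2}{2s_j}-\ell_j\le A_j.\tag{10}$$
The next step lasts at most $h_j\le s_j/(8A_j)$ and moves at most $\sqrt{dh_j}=\frac18\sqrt{s_j/A_j}$. It is therefore $A_j$-short, and Lemma 9 gives $|\ell_{j+1}|\le\lambda+2$. The claim follows by induction.

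(2) By (1), all estimates in the verification step are valid. So, almost surely, a draft is accepted exactly when $U<e^{\ell_J-\lambda-2}$, and this threshold is at most $1$. Each $\hat\ell_j$ is a deterministic function of the first $j$ segments, so $s_J$ is a stopping time bounded by $T$. By Proposition 1, the acceptance probability is $e^{-\lambda-2}$, and the skeleton conditioned on acceptance has the SL law. The first accepted draft in an independent sequence has this same law.

(3) A draft is undecided after refinement $k$ only if $|\log U-(\ell_J-\lambda-2)|\le2^{1-k}$. Given the draft, this has probability at most $5\cdot2^{-k}e^{\ell_J-\lambda-2}$. Since $\mathbb Ee^{\ell_J}=1$, some draft in the batch is undecided with probability at most $10\cdot2^{-k}$. Batches are independent and identically distributed, and each succeeds with probability at least $1-1/e$. Their total duration therefore has an exponential tail with universal constants. ∎

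### C.2 Proof of Theorem 2

By the identity in (10), the error in $\widehat H$ after $n$ accepted segments is at most $1+\sum_{i\le n}\frac1{i(i+1)}\le2$. So Lemma 11 applies in every phase. All the rules are deterministic functions of the skeleton accepted so far. By induction, the concatenated accepted skeletons have the law of those read from a single SL path at stopping times. We identify the two.

**Counting steps.** Consider a walk from time $a$ to $T$ with step parameters $A_j$. Call a step *long* if it ends at $T$ or lasts at least $e^{-6}s_j/(64dA_j)$. Suppose each step is long with conditional probability at least $1/6$. Put $Y=\max\{\sup_jA_j,\log(T/a)\}$. If $Y\le x$, then $O(dx^2)$ long steps finish the walk. A binomial tail bound gives, for $x\ge1$,
$$\mathbb P(\text{more than }Cdx^2\text{ steps})\le\mathbb P(Y>x)+e^{-x}.\tag{11}$$

**The accepted path.** Under Wiener measure, a step is long with probability at least $1/2$ by Lemma 7. On a short segment, the SL density is at least $1/e$ by Lemma 9. Since $1/(2e)\ge1/6$, the bound (11) applies to the whole accepted path from $\tau$ to $T$.

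By (8), $|w_0|^2/(2a)\le H(a,y)$ in every phase. So (10) gives $|w_j|^2/(2s_j)\le H^*+\lambda+1$ for $j<J$. Consequently, $A_j\le3H^*+3\lambda+7$ along the accepted path.

Put $\Lambda=d+\lambda+\log(2+TV)$. Call a random variable *tame* if, for every $p$, its $L^p$ norm is at most $C_p\Lambda^C$. A fixed polynomial in tame variables is tame. Lemma 10 and (9) show that $\log(T/\tau)$ and $H^*$ are tame. By (11), so is the total number $n^*$ of accepted segments.

In particular, the algorithm halts almost surely, and its final state has the law of $\bar y_T$. The bridge property in Section 3 gives the law of the output.

**Total calls.** In a phase starting from $(a,y,n)$, each draft satisfies
$$\sup_jA_j\le5H(a,y)+\lambda+5+2\sup_{a\le s\le T}|B_{s-a}|^2/s.$$
Doob's inequality on dyadic intervals bounds the $L^p$ norm of the last supremum by $C_pd(1+\log(T/a))$. By (11), the length $n'$ of the draft has second moment polynomial in $d$, $\lambda$, $H(a,y)$ and $\log(T/a)$.

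Estimation costs $O(dn'(n+n'))$ calls. Given the draft, verification has expected cost $O\big(d(n')^{3/2}\sum_k2^{-k}2^{k/2}\big)$. By Wald's identity, the conditional expected cost of the phase is at most
$$e^\lambda\,\mathrm{poly}\big(d,\lambda,n,H(a,y),\log(T/a)\big).$$
There are at most $n^*$ phases. Summing these conditional expectations bounds the expected total by $e^\lambda\,\mathbb E\big[n^*\,\mathrm{poly}(d,\lambda,n^*,H^*,\log(T/\tau))\big]$, which is $e^\lambda\mathrm{poly}(\Lambda)$. The first step adds $\mathrm{poly}(d)$. ∎

### C.3 Adaptive Complexity of Algorithm 1

Let $\tau=\sigma_0<\dots<\sigma_N=T$ be the phase boundaries on the SL path.

**Lemma 12.** *For every deterministic partition $0=r_0<\dots<r_M=T$,*
$$\mathbb EN\le M+\frac1{2(\lambda-2)}\sum_{j=1}^M(r_j-r_{j-1})\big(\mathsf{mmse}(r_{j-1})-\mathsf{mmse}(r_j)\big).$$

*Proof.* Consider a phase starting at $a=\sigma_{k-1}\in[r_{j-1},r_j)$, and put $b=\sigma_k\wedge r_j$. For each $j$, at most one such phase reaches $r_j$. Every other phase was cut before $T$, so its log-likelihood ratio at time $b$ satisfies $|\ell_b|\ge\lambda-1$.

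The function $\varphi(x)=x+e^{-x}-1$ is nonnegative and at least $|x|-1$. Proposition 1 gives $\mathbb E[e^{-\ell_b}\mid\mathcal F_a]=1$. By Itô's formula,
$$d\ell_t=\langle m_t-m_a,dB_t\rangle+\tfrac12|m_t-m_a|^2dt.$$
Since $m_t$ is a square-integrable martingale,
$$\begin{aligned}(\lambda-2)\,\mathbb P(\sigma_k<r_j\mid\mathcal F_a)&\le\mathbb E[\varphi(\ell_b)\mid\mathcal F_a]=\frac12\,\mathbb E\Big[\int_a^b|m_t-m_a|^2dt\,\Big|\,\mathcal F_a\Big]\\&\le\frac{r_j-r_{j-1}}2\,\mathbb E\big[|m_b-m_a|^2\mid\mathcal F_a\big].\end{aligned}$$
For the phases starting in one cell, the intervals $[a,b]$ do not overlap. By orthogonality of martingale increments, their expected squared increments sum to at most
$$\mathbb E|m_{r_j}-m_{r_{j-1}}|^2=\mathsf{mmse}(r_{j-1})-\mathsf{mmse}(r_j).$$
Summing over the cells proves the lemma. ∎

**Proof of Theorem 3.** Whether a phase is run is decided before it begins. So Lemmas 10 and 11 give $\mathbb ER\lesssim1+\mathbb EN$.

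For a uniform partition, Lemma 12 gives $\mathbb EN\le M+TV/(2(\lambda-2)M)$. Take $M=\lceil\sqrt{TV/\lambda}\rceil$ and use $\lambda-2\ge\lambda/3$ and $T\le K\eta$. This proves (5).

For (6), take an integer $M\ge L_c$. Set $r_j+c=c(1+\kappa)^j$, where $(1+\kappa)^M=1+T/c$. Then $\kappa\le2L_c/M$ and $r_j-r_{j-1}=\kappa(r_{j-1}+c)$. By summation by parts and monotonicity of $\mathsf{mmse}$, the sum in Lemma 12 is at most
$$\kappa\Big(cV+\int_0^T\mathsf{mmse}(t)\,dt\Big)=\kappa(cV+2\mathcal I).$$
Choosing $M=\lceil L_c+\sqrt{L_c(cV+\mathcal I)/\lambda}\rceil$ proves (6). The choice $c=1/\beta$ and Lemma 6(3) give (7).

For the tail bound, note that $\operatorname{Tr}\Sigma(t,\bar y_t)=\mathbb E[|X|^2\mid\mathcal F_t]-|m_t|^2$ is a nonnegative supermartingale. It stays below $3V/\delta$ with probability at least $1-\delta/3$.

After any phase boundary, the future increments form the SL process of the current posterior. So the preceding argument applies conditionally. If the posterior trace is at most $3V/\delta$, the expected number of remaining phases is at most an integer $D=O(\sqrt d\log(e+\beta T/\delta))$. Apply Markov's inequality after every $2D$ phases to get
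$$\mathbb P(N>2kD)\le\delta/3+2^{-k}.$$
Take $k=\lceil\log_2(3/\delta)\rceil$. By the exponential moments in Lemmas 10 and 11, the first step and the first $2kD$ phases use $O(kD+\log(3/\delta))$ rounds, except with probability $\delta/3$. ∎

### C.4 Adaptive Complexity of Algorithm 3

We first express block verification as a stopping rule. This also recovers its correctness, which is due to Sun et al. (2025). In a phase starting at index $a$, let $Z_i$ be the likelihood ratio of the Euler chain to the draft through index $i$. Put $S_i=\max_{a\le k\le i}Z_k$, so that $S_a=Z_a=1$.

**Lemma 13.** *One phase of Algorithm 3 outputs the Euler chain stopped at the first index $i$ with $Z_i>1/U$ or $i=b$, where $U$ is an independent uniform variable.*

*Proof.* By induction, $\pi_i=Z_i/S_i$. We claim that $\mathbb P(j\ge i\mid\hat y_{\le i})=\pi_i$. This holds at $i=b$. If it holds at $i+1$, then
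$$\mathbb P(j>i\mid\hat y_{\le i})=\int\min(p_i,\pi_iq_i)=\pi_i-\omega_i.$$
The marking probability now gives $\mathbb P(j=i\mid\hat y_{\le i})=\omega_i$, which proves the claim.

It follows that an output with $j=i<b$ has density
$$(1/S_i-1/Z_{i+1})_+=1/S_i-1/S_{i+1}$$
relative to the Euler chain through index $i+1$. An output with $j=b$ has density $1/S_b$. These are the probabilities of $S_i\le1/U<S_{i+1}$ and of $S_b\le1/U$, respectively. ∎

Now assume the hypotheses of Theorem 4. Interpolate the Euler chain by $dy_t=m(t_i,y_{t_i})\,dt+dB_t$ on $[t_i,t_{i+1})$. In this subsection, $m_t$, $\Sigma_t$ and $H_t$ are evaluated along this process. Put
$$\Delta_t=m_{t_i}-m_t\quad(t_i\le t<t_{i+1}),\qquad z_t=m_t-y_t/t,$$
$$A=\frac1{64\alpha}\ge4dL,\qquad\rho=T\wedge\inf\{t\ge t_1:H_t\ge A\}.$$
The process $m_t$ is no longer a martingale. The next lemma replaces the telescoping argument.

**Lemma 14 (Variation Along the Euler Chain).** *Let $\mathcal V=\mathbb E\int_{t_1}^\rho t\|\Sigma_t\|_F^2\,dt$ and $\mathcal E=\mathbb E\int_{t_1}^\rho|\Delta_t|^2dt$. Then*
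$$\mathcal V\le36dL,\qquad\mathcal E\le\alpha\mathcal V,\qquad\mathbb P(\rho<T)\lesssim\alpha.$$

*Proof.* We have $\nabla\Phi_0=m$, $\nabla m=\Sigma$ and $\partial_t\Phi_0=-\frac12(|m|^2+\operatorname{Tr}\Sigma)$. Itô's formula gives
$$dm_t=\Sigma_t(dB_t+\Delta_tdt),\qquad d(tz_t)=(t\Sigma_t-I)(dB_t+\Delta_tdt),\tag{12}$$
$$dH_t=-\langle z_t,dB_t\rangle+\Big(\frac d{2t}-\frac{|z_t|^2}2-\langle z_t,\Delta_t\rangle\Big)dt.\tag{13}$$
On $[t_1,\rho)$, the bound (8) gives $t\operatorname{Tr}\Sigma_t\le2A$ and $t|z_t|^2\le2A$. In particular, $\mathcal V$ is finite.

*The drift error.* Within a step, $|\Delta_t|^2$ starts at zero and has drift
$$\|\Sigma_t\|_F^2-2\langle\Delta_t,\Sigma_t\Delta_t\rangle\le\|\Sigma_t\|_F^2.$$
Localization and Fatou's lemma give $\mathbb E[\mathbf 1_{t<\rho}|\Delta_t|^2]\le\mathbb E\int_{t_i\wedge\rho}^{t_{i+1}\wedge\rho}\|\Sigma_s\|_F^2\,ds$. Integrate over the step, use $\eta_i\le\alpha t_i$, and sum over $i\ge1$. This yields $\mathcal E\le\alpha\mathcal V$.

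*The variation.* Since $-\langle z,\Delta\rangle\le|z|^2/4+|\Delta|^2$, equation (13) implies
$$H_\rho\le H_{t_1}+\frac d2(L-1)+\int_{t_1}^\rho|\Delta_t|^2dt+Y,\qquad Y=-\int_{t_1}^\rho\langle z_t,dB_t\rangle-\frac14\int_{t_1}^\rho|z_t|^2dt.\tag{14}$$
The first step is $y_{t_1}=\sqrt{t_1}\,\xi_1$. By (8) and $t_1V\le d$, we have $H_{t_1}\le(|\xi_1|^2+d)/2$. Taking expectations in (14),
$$\mathbb EH_\rho+\frac14\,\mathbb E\int_{t_1}^\rho|z_t|^2dt\le dL+\mathcal E.\tag{15}$$
By (12), the drift of $t|z_t|^2$ before $\rho$ is
$$-|z_t|^2+\frac{\|t\Sigma_t-I\|_F^2}t+2\langle z_t,(t\Sigma_t-I)\Delta_t\rangle\ \ge\ -|z_t|^2+\frac{\|t\Sigma_t-I\|_F^2}{2t}-4A|\Delta_t|^2.$$
Its martingale part has a bounded integrand. Integrate, and use $\rho|z_\rho|^2\le2H_\rho$ together with (15):
$$\mathbb E\int_{t_1}^\rho\frac{\|t\Sigma_t-I\|_F^2}t\,dt\le8dL+8(1+A)\mathcal E.$$
Since $t\|\Sigma\|_F^2\le2\|t\Sigma-I\|_F^2/t+2d/t$, we obtain
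$$\mathcal V\le18dL+16(1+A)\alpha\mathcal V\le18dL+\mathcal V/2.$$
Thus $\mathcal V\le36dL$.

*The exit probability.* If $\rho<T$, then $H_\rho\ge A$. By (14) and $dL\le A/4$, one of $|\xi_1|^2/2$, $\int_{t_1}^\rho|\Delta_t|^2dt$ and $Y$ is at least $A/4$.

- The first event has probability at most $2^{d/2}e^{-A/8}\le e^{-A/32}$.
- The second has probability at most $4\mathcal E/A\le36\alpha$.
- The third has probability at most $e^{-A/8}$, since $e^{Y/2}$ is a stopped stochastic exponential.

All three bounds are $O(\alpha)$. ∎

**Proof of Theorem 4.** By Lemma 13, the output is the Euler chain, and we may generate the phase boundaries on it with independent uniform variables. Each phase uses two rounds.

Divide $[t_1,\rho]$ into *epochs*. Set $u_0=t_1$, and let $u_{k+1}$ be the earliest of $\rho$, the time $(1+d^{-1/2})u_k$, and the first $t>u_k$ with
$$u_k|m_t-m_{u_k}|^2=\sqrt d/200.$$
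At most $2\sqrt d\,L$ epochs end for the second reason. Let $N'$ count those that end for the third. By (12) and the inequality $2\langle x,\Sigma\Delta\rangle\le\|\Sigma\|_F^2+|x|^2|\Delta|^2$,
$$\frac{\sqrt d}{200}\,\mathbb EN'\le\mathbb E\sum_ku_k|m_{u_{k+1}}-m_{u_k}|^2\le2\mathcal V+\frac{\sqrt d}{200}\,\mathcal E.$$
By Lemma 14, the expected number of epochs is $O(\sqrt d\,L)$.

Consider a phase starting at $t_a\in[u_k,u_{k+1})$, and the steps $i\ge a$ with $t_i<u_{k+1}$. Whether a step is among these is known when it begins. Their total duration is at most $u_k/\sqrt d+2\alpha u_k\le2u_k/\sqrt d$. Each satisfies $|m_{t_i}-m_{t_a}|^2\le\sqrt d/(50u_k)$. Hence
$$\sum_i\eta_i|m_{t_i}-m_{t_a}|^2\le1/25.$$
The increments of $\log Z$ are
$$\sqrt{\eta_i}\,\langle m_{t_i}-m_{t_a},\xi_{i+1}\rangle+\tfrac12\eta_i|m_{t_i}-m_{t_a}|^2.$$
Let $S$ be the maximum of $Z$ over these steps, including its initial value $1$. By Doob's inequality, the conditional probability that $S>1/U$ is
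$$\mathbb E[1-1/S]\le\mathbb E\log S\le\tfrac25+\tfrac1{50}<\tfrac12.$$

So, with conditional probability at least $1/2$, the phase either uses its whole window or reaches the end of its epoch. At most $K/\theta+1$ phases do the former, and at most one per epoch does the latter. The expected number of phases starting in $[t_1,\rho)$ is therefore $O(\sqrt d\,L+K/\theta)$.

One further phase starts at time $0$. Phases starting at or after $\rho$ contribute at most $K\,\mathbb P(\rho<T)=O(K\alpha)$. This proves the general bound.

On a geometric grid with $K\ge512dL^2$, we may take $\alpha=2L/K$. Each phase makes at most $\theta+1$ calls, and the last assertion follows. ∎

### C.5 Proof of Theorem 5

We build the instance with unit steps and rescale at the end. Let $n=K^2$ and $r=10\sqrt{\log K}$. Write points of $\mathbb R^{1+n}$ as $y=(y^0,y')$, and define
$$\nu=\delta_0\otimes\mathcal N(0,I_n/K),\qquad\mu=\Big(1-\frac1K\Big)\mathrm{Unif}\{(r,0),(-r,0)\}+\frac1K\,\nu.$$
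Then $\operatorname{Tr}\operatorname{Cov}[\mu]\le r^2+1$. We show that the Euler chain of $\mu$ follows the rare component $\nu$.

**The chain of $\nu$.** Its drift at step $i$ is $(0,u_i)$, where $u_i=y_i'/(K+i)$. The recursion (2) becomes
$$u_{i+1}=u_i+\frac{\xi'_{i+1}}{K+i+1},$$
and $y_i^0$ is a standard Gaussian random walk. Each coordinate of $u_i$ has variance
$$\sum_{j=1}^i(K+j)^{-2}\in\Big[\frac{i}{(K+1)(K+i+1)},\ \frac1K\Big].$$
Let $\Phi^\nu$ be the function $\Phi_0$ for $\nu$. For a variable $Q_i\sim\chi_n^2$,
$$\Phi^\nu(i,y_i)=\frac{(K+i)|u_i|^2}2-\frac n2\log\Big(1+\frac iK\Big)\ge\frac i{2K}\Big(\Big(1-\frac2K\Big)Q_i-n\Big).$$
By Lemma 6(2), this is at least $-i(1+\sqrt{2\log K})$, except with probability $K^{-2}$. Also, for $a<i$, the vector $u_i-u_a$ is an isotropic Gaussian with coordinate variance at least $(2K)^{-2}$.

Gaussian tail bounds and a union bound now show that, for large $K$, the following hold for all $0\le a<i\le K$ with probability $1-O(1/K)$:
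$$\Phi^\nu(i,y_i)\ge-i\log K,\qquad|y_i^0|\le2\sqrt{i\log K},\qquad|u_i|\le K,\qquad|u_i-u_a|^2\ge\tfrac18.\tag{16}$$

**The chain of $\mu$.** At a state satisfying (16), the posterior odds under $\mu$ of the two atoms against $\nu$ are at most
$$K\exp\big(r|y_i^0|-ir^2/2-\Phi^\nu(i,y_i)\big)\le K\exp\big((20-50+1)\,i\log K\big)\le K^{-28}.$$
So the denoisers of $\mu$ and $\nu$ differ there by at most $K^{-26}$. They agree at time $0$. Coupling the chains step by step shows that their laws differ by $O(1/K)$ in total variation.

Call a path *good* if $|m(i,y_i)-m(a,y_a)|\ge1/3$ for all $a<i$, where $m$ is the denoiser of $\mu$. By (16), the Euler chain of $\mu$ is good with probability $1-O(1/K)$.

**Phases are short.** In both algorithms, a phase keeps a prefix of one frozen-drift draft and adds at most one more step. Condition on the past at the start of a phase. For ASD, this means the random seeds up to the current index $a$. The rest of the output is then the Euler chain from the current state.

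Let $p$ and $q$ be the densities of the next $k$ steps of the draft and of the output. If the phase advances more than $k$ steps, these two sequences coincide. Let $E$ be the set of sequences with $|m(i,y_i)-m(a,y_a)|\ge1/3$ for $a<i<a+k$. The conditional probability that the phase advances more than $k$ steps and the output is good is at most
$$\int_E\min(p,q)\le\int_E\sqrt{pq}\le e^{-(k-1)/72}.$$
The last inequality follows by integrating one step at a time, since two identity-covariance Gaussians whose means differ by $x$ have Hellinger affinity $e^{-|x|^2/8}$.

Thus the advance of a phase, multiplied by the indicator that the output is good, has conditional expectation at most $1+\sum_{k\ge1}e^{-(k-1)/72}\le74$. The advances sum to $K$, so
$$\mathbb E[\text{number of phases}]\ge\frac{K\,\mathbb P(\text{good})}{74}=\Omega(K).$$

Finally, the rescaling $x\mapsto cx$, $t\mapsto t/c^2$, $y\mapsto y/c$ preserves (2) and both algorithms. Choosing $c^2=d/(r^2+1)$ gives $\operatorname{Tr}\operatorname{Cov}[\mu]\le d$ and $d\eta=1+100\log K$. ∎
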